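\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{Beyond Rank One: Better Response Cycles and Limit Uniqueness in Supermodular Global Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does limit uniqueness in global games need low-rank payoffs? Golden (2026) proves that a two-player strictly supermodular game has no better response cycle when both payoff matrices have rank one, and deduces limit uniqueness from an unpublished characterization. We show that one rank-one player already excludes cycles. We then study uniqueness directly, in a global game whose states and signals are payoff tables on the unit sphere. Under independent elliptical noise, such as Gaussian noise with a common covariance, almost every strictly supermodular game with finite, linearly ordered action sets has a unique rationalizable profile in the limit. This holds at every rank, for any number of players, and whether or not there are cycles. Limit uniqueness holds on an open set of supermodular games for \emph{all} admissible noise distributions if and only if no game in the set has a noise-dependent one-dimensional selection. With two players and apart from ties, one rank-one player gives uniqueness under all such noise. Absence of cycles alone does not.
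\end{abstract}

\end{frontmatter}

%----------------------------------------------------------------------
\section{Introduction}
%----------------------------------------------------------------------

Coordination games have several equilibria, and a little private information about payoffs can single one out. \citet{carlsson1993} proved this for $2\times2$ games, allowing every entry of the payoff table to be uncertain. \citet{frankel2003} reached supermodular games with many players and actions, but confined the uncertainty to one parameter. When the whole table of a larger game is uncertain, the states are not linearly ordered and many of them are not supermodular, so that theorem does not apply.

\citet{golden2026} approaches this case through the rank of payoffs. The main theorem of that paper (Theorem~3.9) says that a two-player strictly supermodular game has no better response cycle (BRC) if both payoff matrices have rank one. Limit uniqueness at such games (Corollary~3.11) is then derived from a characterization by \citet{veiel2025}, which is unpublished. Cycles appear at rank two, and the argument stops there.

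\medskip
\noindent\textbf{This paper.} We remove the rank restriction on one player from the theorem on cycles. Under elliptical noise, we remove it altogether from the conclusion on uniqueness. For the second step we consider a small ball of signals on which high actions are known to be played. At the scale of the noise its boundary looks flat, so a player near the boundary faces a one-dimensional problem, with the noise projected on the normal direction. If every direction favors the same outcome, the ball can be moved from a dominance region to the game of interest. Under elliptical noise all directions give the same problem. Under other noise they may disagree, and the disagreement can sustain multiplicity.

\medskip
\noindent\textbf{Contributions.} There are four. Throughout, supermodularity is strict, action sets are finite and linearly ordered, and noise satisfies Assumption~\ref{ass:noise}.

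\emph{First}, a two-player supermodular game has no BRC as soon as \emph{one} player has rank-one payoffs, even in an ordinal sense (Theorem~\ref{thm:cycles}). For strict rankings that each occur at least twice, we characterize the payoffs that exclude cycles against every supermodular opponent. Up to strict dominance, they are the ordinally rank-one payoffs (Proposition~\ref{prop:converse}).

\emph{Second}, under elliptical noise, an open set of supermodular games of full measure has a unique rationalizable profile in the limit (Theorem~\ref{thm:main}). This is our main result. It allows any number of players and any rank, and needs neither quasi-concavity nor absence of cycles. It extends to the median signals of Golden's multi-market model, on compact subsets of a full-measure set, when errors are regular and independent and markets are sufficiently numerous (Corollary~\ref{cor:median}).

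\emph{Third}, limit uniqueness holds on an open set of supermodular games for every noise distribution exactly when the set contains no game whose one-dimensional selection depends on the noise (Theorem~\ref{thm:allnoise}). The new half is necessity: if two scalar noises select different outcomes, then a single multidimensional noise produces multiplicity on an open set.

\emph{Fourth}, we identify what low rank does deliver. Apart from ties, a two-player supermodular game has a unique limit outcome under every noise distribution if one player has rank-one payoffs, or if both do up to additively separable terms (Theorem~\ref{thm:lowrank}). Absence of cycles is not enough for this (Example~\ref{ex:multiplicity}).

\medskip
\noindent\textbf{Scope of the results.} No proof below rests on unpublished work. The state lies on the unit sphere, as in \citet{golden2026}, and we normalize signals to lie there too. We know the theorem of \citet{veiel2025} through Golden's account, according to which risk-dominant cycles destroy limit uniqueness for a class of symmetric noise. In the model below, no cycle has this effect under rotation-invariant noise. We have not compared our definitions with Veiel's and make no claim about his own setting.

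\medskip
\noindent\textbf{Related literature.} The closest work on selection is \citet{oury2013}, who shows that a profile selected independently of the noise in one dimension is also selected in multidimensional global games. The sufficiency half of Theorem~\ref{thm:allnoise} is in substance her result, and Proposition~\ref{prop:contagion} is a version of it that involves only the projections of the given noise. Theorem~\ref{thm:main} also covers games whose selection does depend on the noise, which her hypothesis excludes. Contagion along a path from a dominance region is due to \citet{carlsson1993}. Our one-dimensional tools adapt \citet{frankel2003} and the attainability criterion of \citet{basteck2013}, who also study noise independence in small games.

The potential argument in Section~\ref{sec:lowrank} follows the local potential argument of \citet{frankel2003}. The potential itself is in the spirit of \citet{morrisui2004} and \citet{dubey2006}. Improvement paths under complementarities are studied by \citet{kukushkin2005} and \citet{berger2007}.

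\medskip
\noindent\textbf{Outline.} Section~\ref{sec:model} sets up the games and the information structure. Section~\ref{sec:cycles} treats cycles, Section~\ref{sec:main} elliptical noise, and Section~\ref{sec:sharp} general noise. Section~\ref{sec:discussion} lists what remains open.

%----------------------------------------------------------------------
\section{Model}
\label{sec:model}
%----------------------------------------------------------------------

\subsection{Games and complementarities}

There are $n\ge2$ players. Player $i$ has actions $A_i=\{0,\dots,K_i\}$ with $K_i\ge1$, and $A=\prod_iA_i$. A \emph{game} is a payoff table $y=(y_i(a))_{i,a}\in\R^d$, where $d=n|A|$.

\begin{definition}[Supermodularity]
The payoff $y_i$ is \emph{supermodular} if each marginal payoff $y_i(k,a_{-i})-y_i(k-1,a_{-i})$ is strictly increasing in every $a_j$, $j\ne i$. A game is supermodular if all its payoffs are.
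\end{definition}

Supermodular games form an open cone $\calC$. Let $S$ be the Euclidean unit sphere of $\R^d$ and $\calS=\calC\cap S$. Let $e$ be the game $e_i(a)=a_i$, so that $\calC+\R e=\calC$. Reversing the order of every action set permutes the coordinates of $\R^d$ and preserves $\calC$ and $S$. We call this operation \emph{reversal}.

\subsection{Cycles and low-rank payoffs}

Let $n=2$. A \emph{better response cycle} is a nonempty closed sequence of unilateral moves, each of which strictly raises the mover's payoff. A finite game has no BRC if and only if it has a generalized ordinal potential, that is, a function on $A$ that rises with every such move \citep{monderer1996}.

Player $i$ has \emph{rank-one payoffs} if $y_i(a)=f_i(a_i)g_i(a_j)$. We use two relaxations.

\begin{definition}[Relaxations of rank one]
Player $i$ is \emph{ordinally rank one} if there is a linear order on $A_i$ along which, for each $a_j$, her payoff is strictly increasing, strictly decreasing, or constant. She has \emph{rank-one interaction} if
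\begin{equation}
\label{eq:interaction}
y_i(a)=f_i(a_i)g_i(a_j)+v_i(a_i)+w_i(a_j).
\end{equation}
\end{definition}

If \eqref{eq:interaction} is supermodular, every increment of $f_i$ has a positive product with every increment of $g_i$. Changing both signs if necessary, we take $f_i$ and $g_i$ strictly increasing. In particular, a supermodular rank-one payoff is ordinally rank one.

\subsection{The global game}

The game $Y\in S$ is drawn from a continuous, strictly positive density $p$. Player $i$ observes
\[
X_i=\frac{Y+\sigma Z_i}{\|Y+\sigma Z_i\|},\qquad \sigma>0,
\]
chooses an action, and receives $Y_i(a)$.

\begin{assumption}[Admissible noise]
\label{ass:noise}
The vectors $Z_1,\dots,Z_n$ are independent of each other and of $Y$. Each has a density $\phi_i(z)\le\psi(\|z\|)$, where $\int_{\R^d}\psi(\|z\|)\,dz<\infty$.
\end{assumption}

The assumption is maintained throughout. It covers nondegenerate Gaussian noise and all bounded densities with bounded support. Writing $Y+\sigma Z_i=\rho X_i$, the joint density of $(Y,\rho,X_i)$ is
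\begin{equation}
\label{eq:density}
p(y)\,\sigma^{-d}\phi_i\bigl((\rho x-y)/\sigma\bigr)\rho^{d-1}.
\end{equation}
Beliefs at signal $x$ are obtained by normalizing \eqref{eq:density}. If its total mass is zero we use the prior; the proof of Lemma~\ref{lem:beliefs} shows that this does not happen for small $\sigma$.

The solution concept is interim correlated rationalizability \citep{dekel2007}. A \emph{conjecture} of player $i$ is a measurable map from $(Y,X_{-i})$ to distributions on $A_{-i}$. Set $R_i^{\sigma,0}(x)=A_i$. Let $R_i^{\sigma,N+1}(x)$ be the set of best replies at $x$ to conjectures supported on $\prod_{j\ne i}R_j^{\sigma,N}(X_j)$. These sets decrease to a limit $R_i^\sigma(x)$. Starting from any measurable pure strategy profile and taking smallest best replies $N$ times gives a selection from the sets $R_i^{\sigma,N}$. Hence $R_i^\sigma(x)$ is nonempty.

\begin{definition}[Limit uniqueness]
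A profile $a$ is the \emph{limit solution} at $y\in S$ if $y$ has a neighborhood $V$ such that, for all small $\sigma$, $R_i^\sigma(x)=\{a_i\}$ for every $i$ and every $x\in V$. \emph{Limit uniqueness} holds on an open set $O\subseteq S$ if almost every $y\in O$ has a limit solution. There is \emph{limit multiplicity} at $y$ if there are a neighborhood $V$ and a player $i$ such that, for all small $\sigma$, $|R_i^\sigma(x)|\ge2$ throughout $V$.
\end{definition}

Let $T_x$ be the orthogonal projection onto the tangent space of $S$ at $x$.

\begin{lemma}[Local beliefs]
\label{lem:beliefs}
Let $\sigma_m\to0$ and $x_m\to x$ in $S$. Under the beliefs of player $i$ at signal $x_m$ and scale $\sigma_m$, the state $Y$ converges to $x$ in probability, and
\[
\bigl((X_j-x_m)/\sigma_m\bigr)_{j\ne i}\ \longrightarrow\ \bigl(T_x(Z_j-Z_i)\bigr)_{j\ne i}
\]
in distribution, where $Z$ on the right has its unconditional law.
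\end{lemma}

\begin{proof}
Write $\sigma=\sigma_m$ and fix $R>0$. Once $\sigma R<1/2$, the substitution $z=(\rho x_m-y)/\sigma$ maps $\{(y,\rho):\|z\|\le R\}$ bijectively onto the ball of radius $R$. Indeed $y\cdot x_m>0$ on this set, so $T_{x_m}z$ determines $y$, and $z\cdot x_m$ then determines $\rho$. We have $dz=\sigma^{-d}(y\cdot x_m)\,dy\,d\rho$. On the ball, \eqref{eq:density} therefore gives $Z_i$ the unnormalized density
\[
\phi_i(z)\,\frac{p(y)\rho^{d-1}}{y\cdot x_m},
\]
and the fraction tends to $p(x)>0$ uniformly. For the remaining mass, use $\|\rho x_m-y\|=\|\rho y-x_m\|$ and integrate over $\rho y\in\R^d$ in polar coordinates. This bounds it by
\begin{equation}
\label{eq:tail}
(\max p)\int_{\|z\|>R}\psi(\|z\|)\,dz .
\end{equation}
As $R$ is arbitrary, the conditional law of $Z_i$ converges in total variation to its unconditional law. The same holds for $Z$, because $Z_{-i}$ is independent of $(Y,Z_i)$. For $Z$ in a bounded set, $Y=x_m+O(\sigma)$ and $X_j=Y+\sigma T_YZ_j+O(\sigma^2)$ for every $j$. Subtracting the expansion for $j=i$ finishes the proof.
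\end{proof}

With $R=0$, \eqref{eq:tail} bounds the density of $X_i$ uniformly in $\sigma$. Any compact set of games with limit solutions is covered by finitely many of the neighborhoods $V$. So under limit uniqueness on $O$, the outer probability that a player has a signal in $O$ and several rationalizable actions tends to zero. This is the formulation in \citet[Conjecture~5.13]{golden2026}. Limit multiplicity at a point of $O$ keeps that probability away from zero.

%----------------------------------------------------------------------
\section{Cycles: one rank-one player is enough}
\label{sec:cycles}
%----------------------------------------------------------------------

In this section $n=2$. We show that one ordinally rank-one player lets every long cycle be shortened, and then prove a converse.

\subsection{Reduction to cycles of length four}

\begin{theorem}[One-sided cycle avoidance]
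\label{thm:cycles}
Suppose player $1$ is ordinally rank one and player $2$ has arbitrary payoffs. If there is a BRC, there is one of length four. Consequently, a two-player supermodular game with one ordinally rank-one player has no BRC and admits a generalized ordinal potential.
\end{theorem}

\begin{proof}
Take a shortest BRC. Consecutive moves of one player could be merged, so the movers alternate and the length is even and at least four. Suppose it is at least six. Compare the actions of player $1$ in the order that makes her ordinally rank one, and let $k^*$ be the highest one on the cycle. The cycle contains five consecutive moves
\[
(k,b)\to(k,b^+)\to(k^*,b^+)\to(k^*,b^-)\to(k',b^-)\to(k',b'),\qquad k,k'<k^*.
\]
Thus $y_1(\cdot,b^+)$ is strictly increasing and $y_1(\cdot,b^-)$ is strictly decreasing. For every $l<k^*$,
\begin{equation}
\label{eq:no4}
y_2(l,b^-)\ge y_2(l,b^+),
\end{equation}
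since otherwise there would be a BRC of length four on $\{l,k^*\}\times\{b^-,b^+\}$.

If $k\ge k'$, replace the first four moves by $(k,b)\to(k,b^-)\to(k',b^-)$, omitting the last step when $k=k'$. If $k<k'$, replace the last four by $(k,b^+)\to(k',b^+)\to(k',b')$. By \eqref{eq:no4} and the monotonicity of the two columns, each new move is a strict improvement. This yields a shorter BRC, a contradiction.

A supermodular game has no BRC of length four \citep[Proposition~4.2]{golden2026}. In such a cycle one player would raise her action against the lower opposing action and undo the change against the higher one.
\end{proof}

\subsection{A converse}

\begin{proposition}[Payoffs that exclude cycles against every opponent]
\label{prop:converse}
Let $y_1$ be supermodular. Suppose that each action of player $2$ induces a strict ranking of $A_1$, and that each ranking which occurs is induced by at least two actions. The following are equivalent.
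\begin{enumerate}[label=(\alph*),nosep]
\item No supermodular $y_2$ gives a BRC.
\item No supermodular $y_2$ of rank at most two gives a BRC.
\item $A_1$ splits into blocks, linearly ordered by strict dominance, on each of which player $1$ is ordinally rank one.
\end{enumerate}
\end{proposition}

\begin{proof}
Under (c), player $1$ never moves to a dominated block. A cycle therefore stays in one block, and Theorem~\ref{thm:cycles} gives (a). Clearly (a) implies (b). Assume (b).

\medskip\noindent\textbf{Step 1: On three actions, no two rankings differ in exactly two pairs.}
Label the three actions $0<1<2$ and list rankings best first. As $a_2$ rises, a comparison can change only in favor of the higher action. The pairs of rankings to exclude are thus $(012,120)$, $(012,201)$, $(102,210)$ and $(021,210)$. Reversal turns the last two into the first two. In those cases we can label three actions of player $2$ as $0<1<2$ so that action $0$ induces $012$ and actions $1,2$ induce the other ranking.

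For $120$, give player $2$ the successive marginal payoffs $a_1+1$ and $6a_1-9$. Then
\[
(2,2)\to(1,2)\to(1,0)\to(0,0)\to(0,1)\to(2,1)\to(2,2)
\]
is a BRC. For $201$, use $a_1-3$ and $6a_1-3$. Then
\[
(2,0)\to(1,0)\to(1,2)\to(0,2)\to(0,1)\to(2,1)\to(2,0)
\]
is a BRC, of the same shape as in \citet[Example~4.4]{golden2026}. Both payoffs have the form $f_2(a_2)g_2(a_1)+v_2(a_2)$ with $f_2=(0,1,7)$ and $g_2=(0,1,2)$. Extend $f_2$ and $g_2$ to strictly increasing functions on the full action sets, and extend $v_2$ arbitrarily. This contradicts (b).

\medskip\noindent\textbf{Step 2: The blocks.}
Call two actions linked if they are equal or are ranked differently at $a_2=0$ and $a_2=K_2$. By Step~1 this is an equivalence relation. Of two unlinked actions, one strictly dominates the other. No action lies between two linked actions in the dominance order, so dominance orders the classes linearly.

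Within a class, payoffs decrease at $a_2=0$ and increase at $a_2=K_2$. On three actions of the class, a ranking that differs from the first in $j$ pairs differs from the last in $3-j$. Step~1 forces $j\in\{0,3\}$. Each ranking is therefore monotone on every triple of the class, and hence on the class.
\end{proof}

%----------------------------------------------------------------------
\section{Main result: elliptical noise gives limit uniqueness at every rank}
\label{sec:main}
%----------------------------------------------------------------------

We return to $n$ players. The proof has three parts. Every scalar noise selects a profile in almost every game. A profile selected by all projections of $Z$ is the limit solution. Finally, the projections of elliptical noise agree up to scale.

\subsection{Fronts and one-dimensional selection}

For $1\le k\le K_i$ and a distribution $\mu$ on $A_{-i}$, put
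\[
G_{ik}(y,\mu)=\max_{b\ge k}\ \min_{b'<k}\ \bigl[y_i(b,\mu)-y_i(b',\mu)\bigr].
\]
It is positive exactly when all best replies to $\mu$ are at least $k$, and negative exactly when all are below $k$. It is nonincreasing in $k$, positively homogeneous and $2$-Lipschitz in $y$, and Lipschitz in $\mu$ uniformly for bounded $y$. For $y\in\calC$ it is nondecreasing in $\mu$ under first-order stochastic dominance. Moreover,
\begin{equation}
\label{eq:shift}
G_{ik}(y+\theta e,\mu)\ge G_{ik}(y,\mu)+\theta\qquad(\theta\ge0).
\end{equation}

A \emph{scalar noise} is a vector $\xi=(\xi_1,\dots,\xi_n)$ of independent real random variables with densities. A \emph{threshold array} $t$ consists of numbers $t_{i1}\le\dots\le t_{iK_i}$ in $[-\infty,\infty]$ for each $i$. It defines step functions $s_i^t(u)=\#\{k:t_{ik}\le u\}$ on $\R$. Let $\mu_i(t,\xi,u)$ be the law of $\bigl(s_j^t(u+\xi_j-\xi_i)\bigr)_{j\ne i}$. This law rises with $u$ and falls with $t$. For finite $t_{ik}$, put
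\[
H_{ik}(y,\xi,t)=G_{ik}\bigl(y,\mu_i(t,\xi,t_{ik})\bigr).
\]

\begin{definition}[Fronts and selection]
\label{def:front}
Let $y\in\calC$ and $a\in A$.
\begin{enumerate}[label=(\roman*),nosep]
\item An \emph{ascending front to $a$} has $t_{ik}$ finite for $k\le a_i$ and $+\infty$ otherwise. It is \emph{strict for $(y,\xi)$} if $H_{ik}>0$ at every finite threshold.
\item A \emph{descending front to $a$} has $t_{ik}$ finite for $k>a_i$ and $-\infty$ otherwise. It is \emph{strict for $(y,\xi)$} if $H_{ik}<0$ at every finite threshold.
\item The noise $\xi$ \emph{selects $a$ in $y$} if strict fronts to $a$ of both kinds exist.
\end{enumerate}
\end{definition}

This is a strict form of the criterion by which \citet{basteck2013} describe the one-dimensional global game selection. We use only the definition and three observations.

\begin{enumerate}[label=(F\arabic*)]
\item $H_{ik}$ is jointly continuous in $y$, the finite thresholds, and the law of the scalar noise under weak convergence, because $\xi_j-\xi_i$ has no atoms. Strictness and selection therefore survive small changes in $(y,\xi)$.
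\item $H_{ik}$ is unchanged if one constant is added to all thresholds or to all $\xi_j$, or if $t$ and $\xi$ are multiplied by the same positive number.
\item Reversal, together with $t_{ik}\mapsto-t_{i,K_i+1-k}$, exchanges strict descending fronts for $\xi$ and strict ascending fronts for $-\xi$.
\end{enumerate}

Let $\calG_\xi$ be the set of games in $\calS$ in which $\xi$ selects some profile. The next lemma is the counterpart of generic uniqueness in \citet{frankel2003}.

\begin{lemma}[Generic selection]
\label{lem:generic}
Fix a scalar noise $\xi$ and $y\in\calC$.
\begin{enumerate}[label=(\alph*),nosep]
\item For each $a$, the $\theta$ for which $\xi$ selects $a$ in $y+\theta e$ form an open interval, possibly empty.
\item These intervals cover all but finitely many points of $\R$.
\end{enumerate}
Consequently $\calG_\xi$ is open, dense and of full measure in $\calS$.
\end{lemma}

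\begin{proof}
By \eqref{eq:shift}, ascending fronts stay strict when $\theta$ rises, and descending fronts stay strict when it falls. With (F1), this proves (a).

There are finitely many intervals, so for (b) it suffices to find a selection in each nonempty bounded open interval $J$. Let $K=\sum_iK_i$ and $\eta=|J|/(2K+1)$. For $\lambda>0$ and an array $t$, the function
\[
u\longmapsto G_{ik}\bigl(y+\lambda ue,\mu_i(t,\xi,u)\bigr)
\]
is continuous and strictly increasing. By \eqref{eq:shift} it has a unique zero $\Phi_{ik}(t)$, which lies in $I=[-2\|y\|/\lambda,2\|y\|/\lambda]$. The zero is nondecreasing in $k$ and in $t$. So $\Phi$ is an order-preserving self-map of the complete lattice of arrays with entries in $I$. By Tarski's theorem it has a fixed point $t$.

Choose $\theta\in J$ at distance at least $\eta$ from all $K$ numbers $\lambda t_{ik}$, and let $a_i=s_i^t(\theta/\lambda)$. By \eqref{eq:shift}, $H_{ik}(y+\theta e,\xi,t)$ is at least $\eta$ for $k\le a_i$ and at most $-\eta$ for $k>a_i$. Sending the thresholds above $\theta/\lambda$ to $+\infty$ gives an ascending front to $a$. Sending instead those below it to $-\infty$ gives a descending front to $a$. In either case the distribution at each remaining threshold changes in total variation by at most
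\[
\Pr\Bigl(\max_{i,j}|\xi_j-\xi_i|\ge2\eta/\lambda\Bigr).
\]
This tends to zero with $\lambda$, while $y+\theta e$ stays bounded. For small $\lambda$ both fronts are strict, which proves (b).

The games in $\calC$ with a selection form an open cone. Its complement in $\calC$ is Lebesgue null by (b) and Fubini's theorem. That complement is a cone, so it meets $S$ in a set of surface measure zero.
\end{proof}

\subsection{Contagion through spherical caps}

For $\nu\in S$, the projection $\nu\cdot Z=(\nu\cdot Z_1,\dots,\nu\cdot Z_n)$ is a scalar noise. Different directions may need different fronts, and we first fit these together.

\begin{lemma}[Continuous choice of fronts]
\label{lem:patch}
Let $y\in\calC$. Suppose that for every $\nu\in S$ some ascending front to $a$ is strict for $(y,\nu\cdot Z)$. Then such fronts $t(\nu)$ can be chosen with finite thresholds continuous in $\nu$.
\end{lemma}

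\begin{proof}
The entrywise minimum of finitely many strict ascending fronts to $a$ is strict. Indeed, each of its thresholds belongs to one of the fronts, and the opponents play weakly higher actions than in that front.

By (F1) and compactness, there are fronts $t^1,\dots,t^q$ and an open cover $V_1,\dots,V_q$ of $S$ such that $t^m$ is strict for all $\nu\in V_m$. Take a continuous partition of unity $(\chi_m)$ subordinate to the cover and set
\[
t_{ik}(\nu)=\min_{m:\,\chi_m(\nu)>0}\bigl(t_{ik}^m-\log\chi_m(\nu)\bigr).
\]
This front is strict by (F2) and the first paragraph. For $k\le a_i$ the threshold is continuous, since $\exp(-t_{ik}(\nu))=\max_m\chi_m(\nu)\exp(-t_{ik}^m)>0$.
\end{proof}

Let $\dist$ be geodesic distance on $S$, and let $B(c,r)$ be the closed cap with center $c$ and radius $r\in(0,\pi/2)$. Put $h_c(x)=r-\dist(x,c)$. For $x\ne\pm c$, the gradient $\nu_c(x)$ of $h_c$ on $S$ is the unit tangent vector pointing toward $c$. At $\pm c$, let $\nu_c$ be any unit vector. On the boundary of the cap, $\nu_c(x)\cdot c=\sin r$.

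A continuous family $(t(\nu))_{\nu\in S}$ of ascending fronts to $a$ defines strategies
\[
\beta_i^{c,\sigma}(x)=s_i^{t(\nu_c(x))}\bigl(h_c(x)/\sigma\bigr).
\]
The finite thresholds are bounded. For small $\sigma$, therefore, $\beta_i^{c,\sigma}$ equals $a_i$ on $B(c,r/2)$ and equals $0$ at distance more than $2r$ from $c$.

\begin{lemma}[Moving a cap]
\label{lem:cap}
Let $C\subseteq S$ be compact. Suppose that for each $c\in C$ we have $B(c,r)\subseteq\calS$, and that $t(\nu)$ is strict for $(x,\nu\cdot Z)$ whenever $x\in B(c,r)$ and $\nu\cdot c=\sin r$. Then there is $\eta>0$ with the following property. Let $\sigma<\eta$ and $c,c'\in C$ with $\dist(c,c')\le\eta\sigma$. If player $i$ conjectures that each opponent $j$ plays at least $\beta_j^{c,\sigma}(X_j)$, then all her best replies at any signal $x$ are at least $\beta_i^{c',\sigma}(x)$.
\end{lemma}

\begin{proof}
Suppose the property fails for each $\eta=1/m$, with data $\sigma_m,c_m,c_m',x_m$ and some conjecture. Let $\mu_m$ be the resulting distribution of $a_{-i}$ at $x_m$. Along a subsequence, the player $i$ and the action $k=\beta_i^{c_m',\sigma_m}(x_m)\ge1$ are constant, $c_m$ and $c_m'$ tend to $c$, $x_m\to x$, and $\mu_m\to\mu$. By Lemma~\ref{lem:beliefs}, the expected payoff of each action $b$ tends to $x_i(b,\mu)$, where $x$ is read as a game. Some best reply is below $k$ for every $m$, so
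\begin{equation}
\label{eq:contra}
G_{ik}(x,\mu)\le0 .
\end{equation}
The definition of $k$ gives
\[
u_m:=h_{c_m}(x_m)/\sigma_m\ \ge\ t_{ik}\bigl(\nu_{c_m'}(x_m)\bigr)-1/m .
\]
Hence $x\in B(c,r)$, and we may assume $u_m\to u\in(-\infty,\infty]$.

\emph{Case 1: $u$ is finite.} Then $x$ is on the boundary of the cap. With $\nu=\nu_c(x)$ we have $\nu\cdot c=\sin r$ and $u\ge t_{ik}(\nu)$. The function $h$ is jointly smooth near $(c,x)$, so Lemma~\ref{lem:beliefs} gives
\[
\bigl(h_{c_m}(X_j)/\sigma_m\bigr)_{j\ne i}\longrightarrow\bigl(u+\nu\cdot Z_j-\nu\cdot Z_i\bigr)_{j\ne i}
\]
in distribution. Also $t(\nu_{c_m}(X_j))\to t(\nu)$ in probability. The limiting variables have no atoms, so the law of the opponents' lower bounds converges to $\mu_i(t(\nu),\nu\cdot Z,u)$. Stochastic dominance passes to limits. Thus $\mu$ dominates $\mu_i(t(\nu),\nu\cdot Z,t_{ik}(\nu))$.

\emph{Case 2: $u=\infty$.} The functions $h_{c_m}$ are $1$-Lipschitz, and the variables $\dist(X_j,x_m)/\sigma_m$ are tight. So the opponents' lower bounds equal $a_{-i}$ with probability tending to one. An ascending front to $a$ never prescribes more than $a$. Thus $\mu$ dominates $\mu_i(t(\nu),\nu\cdot Z,t_{ik}(\nu))$ for every $\nu$; choose one with $\nu\cdot c=\sin r$.

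In both cases $x$ is supermodular, so $G_{ik}(x,\mu)\ge H_{ik}(x,\nu\cdot Z,t(\nu))>0$. This contradicts \eqref{eq:contra}.
\end{proof}

By (F3), the lemma has a mirror image that turns descending fronts, strict for $-\nu\cdot Z$, into upper bounds. Neither version uses complementarities at distant states.

\begin{proposition}[Agreement across directions]
\label{prop:contagion}
Let $y\in\calS$. If $\nu\cdot Z$ selects $a$ in $y$ for every $\nu\in S$, then $a$ is the limit solution at $y$.
\end{proposition}

\begin{proof}
We show that rationalizable actions near $y$ are at least $a_i$. Reversal gives the opposite bound. We may assume $a\ne0$.

Take $t(\nu)$ from Lemma~\ref{lem:patch}. By (F1) and compactness, there is $\gamma>0$ with $H_{ik}(y,\nu\cdot Z,t(\nu))\ge\gamma$ for all $\nu$, $i$ and $k\le a_i$. Consider the arc
\[
C=\Bigl\{\frac{y+\theta e}{\|y+\theta e\|}:0\le\theta\le3\Bigr\}\subseteq\calS .
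\]
By \eqref{eq:shift} and homogeneity, $H_{ik}(c,\nu\cdot Z,t(\nu))\ge\gamma/(1+3\|e\|)$ for all $c\in C$. At the endpoint $c^*$ with $\theta=3$, all marginal payoffs are positive. We can therefore fix $r$ so small that Lemma~\ref{lem:cap} applies to $C$ and all marginal payoffs are positive on $B(c^*,2r)$.

For small $\sigma$, Lemma~\ref{lem:beliefs} and compactness make $K_i$ the only best reply to any conjecture at every signal in $B(c^*,2r)$. Outside this cap $\beta_i^{c^*,\sigma}=0$. So all actions in $R_i^{\sigma,1}(x)$ are at least $\beta_i^{c^*,\sigma}(x)$, for all $i$ and $x$.

Join $c^*$ to $y$ by finitely many points of $C$, with consecutive distances at most $\eta\sigma$. By Lemma~\ref{lem:cap}, each round of elimination carries the lower bound from one center to the next. Hence all actions in $R_i^\sigma(x)$ are at least $\beta_i^{y,\sigma}(x)$, which equals $a_i$ on $B(y,r/2)$.
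\end{proof}

\subsection{The main theorem}

\begin{definition}[Elliptical noise]
The noise is \emph{elliptical} if $Z_i=LW_i$, where the invertible matrix $L$ is common to all players and the law of each $W_i$ is invariant under rotations.
\end{definition}

The laws of the $W_i$ may differ. Centered Gaussian noises with proportional, nonsingular covariance matrices are elliptical.

\begin{theorem}[Limit uniqueness at every rank]
\label{thm:main}
Let the noise be elliptical, and let $\xi_i$ be the first coordinate of $W_i$. For any number of players and actions, limit uniqueness holds on the whole set $\calS$ of supermodular games. More precisely, every game in the open, dense, full-measure subset $\calG_\xi$ has a limit solution, namely the profile selected by $\xi$. Neither this set nor the solution depends on the prior or on $L$.
\end{theorem}

\begin{proof}
We have $\nu\cdot Z_i=(L^\top\nu)\cdot W_i$. By rotation invariance and independence, $\nu\cdot Z$ has the law of $\|L^\top\nu\|\,\xi$. By (F2), it selects whatever $\xi$ selects. Apply Proposition~\ref{prop:contagion} and Lemma~\ref{lem:generic}.
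\end{proof}

\subsection{Consequences for multi-market signals}

In the multi-market model of \citet{golden2026}, a player sees each payoff entry in $M$ markets and acts on the entrywise median. The resulting noise is generally not elliptical. It is close to Gaussian for large $M$, and that suffices.

\begin{corollary}[Median signals at every rank]
\label{cor:median}
Let each entry of $Z_i$ be the median of $M$ draws from a fixed density $\varphi$, with $M$ odd and all draws independent. Suppose $\varphi$ is continuous, positive and exponentially decaying. Let $\xi$ be standard Gaussian. For every compact $D\subseteq\calG_\xi$ there is $M_0$ such that, for each odd $M\ge M_0$, every game in $D$ has a limit solution.
\end{corollary}

\begin{proof}
The density of a median is at most $M\varphi$, so Assumption~\ref{ass:noise} holds. Let $z_0$ be the median of $\varphi$. By the central limit theorem for sample medians \citep[Chapter~21]{vaart1998}, the vectors $\tilde Z_i^M=2\varphi(z_0)\sqrt M\,(Z_i-z_0\one)$ converge in distribution to independent standard Gaussian vectors.

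Suppose that along a sequence $M\to\infty$ the games $y^M\in D$ have no limit solution. We may assume $y^M\to y\in D$. Let $\xi$ select $a$ in $y$. By Proposition~\ref{prop:contagion} and (F2), there are $\nu^M\in S$ such that $\nu^M\cdot\tilde Z^M$ does not select $a$ in $y^M$. Along a subsequence $\nu^M$ converges, and then $\nu^M\cdot\tilde Z^M$ converges in distribution to $\xi$. This contradicts (F1).
\end{proof}

The hypothesis on $\varphi$ holds for Gaussian errors combined with independent, identically distributed, bounded corruptions. It does not cover adversarial corruptions.

%----------------------------------------------------------------------
\section{Sharpness: general noise, low rank, and multiplicity without cycles}
\label{sec:sharp}
%----------------------------------------------------------------------

Theorem~\ref{thm:main} restricts the noise and leaves payoffs free. We now let the noise be any distribution satisfying Assumption~\ref{ass:noise} and determine what is then required of payoffs.

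\subsection{A characterization}

Call $y\in\calC$ \emph{noise dependent} if two scalar noises select different profiles in $y$.

\begin{theorem}[Limit uniqueness for all noise]
\label{thm:allnoise}
Fix the prior and an open set $O\subseteq\calS$. Limit uniqueness holds on $O$ for every admissible noise if and only if $O$ contains no noise-dependent game. If it contains one, some noise with bounded densities and bounded support produces limit multiplicity at a point of $O$.
\end{theorem}

\begin{proof}
Let $W_1,\dots,W_n$ be independent and uniform on the unit ball of $\R^d$, and let $\zeta_i$ be the first coordinate of $W_i$.

\medskip\noindent\textbf{Step 1: Sufficiency.}
Suppose $O$ has no noise-dependent game, and let $\zeta$ select $a$ in $y\in O$. For small $|\theta|$, the game $y+\theta e$ is a positive multiple of a game in $O$, and $\zeta$ still selects $a$. By Lemma~\ref{lem:generic}(b), any scalar noise $\xi$ makes a selection at some such $\theta<0$ and at some such $\theta>0$. Both selections must be $a$. By Lemma~\ref{lem:generic}(a), $\xi$ selects $a$ in $y$. Proposition~\ref{prop:contagion} now gives a limit solution at every point of $O\cap\calG_\zeta$, which has full measure in $O$.

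\medskip\noindent\textbf{Step 2: A noise elongated in one direction.}
Suppose two scalar noises select different profiles at a point of $O$. By (F1) they do so on an open set, and hence at some $c\in O\cap\calG_\zeta$. Let $\zeta$ select $b$ in $c$. One of the two noises, call it $\xi$, selects $a\ne b$. After reversal if necessary, $a_i>b_i$ for some $i$. Conditioning each $\xi_j$ on a large bounded interval preserves the selection by (F1), so we take $\xi$ bounded. With $\xi$ independent of $W$, define
\[
Z_j=\xi_j\,c+\varepsilon W_j .
\]
For $\varepsilon>0$ these vectors have bounded densities and bounded support. For $\nu\in S$, the projection $\nu\cdot Z$ has the law of $(\nu\cdot c)\,\xi+\varepsilon\zeta$.

\medskip\noindent\textbf{Step 3: A larger cap sustains high actions.}
Let $t$ be a strict ascending front to $a$ for $(c,\xi)$. Choose $r$ so that $B(c,r)\subseteq O$ and $t$ is strict for $(x,\xi)$ at all $x\in B(c,r)$. By (F1) and compactness, we can then fix $\varepsilon$ so small that $t$ is strict on this cap for the noise $\xi+(\varepsilon/\sin r)\zeta$. By (F2), the constant family $t(\nu)=(\sin r)\,t$ satisfies Lemma~\ref{lem:cap} with $C=\{c\}$.

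For small $\sigma$, iterate smallest best replies starting from $\beta^{c,\sigma}$. By the lemma, all iterates are at least $\beta^{c,\sigma}$. For $x\in B(c,r/2)$, every $R_i^{\sigma,N}(x)$ therefore contains an action at least $a_i$, and so does $R_i^\sigma(x)$.

\medskip\noindent\textbf{Step 4: A smaller cap sustains low actions.}
Keep $\varepsilon$ fixed, and let $t'$ be a strict descending front to $b$ for $(c,\zeta)$. For small $r'<r$, this front is strict on $B(c,r')$ for the noise $\zeta-(\sin r'/\varepsilon)\xi$. Hence $\varepsilon t'$ is strict there for $-\nu\cdot Z$ whenever $\nu\cdot c=\sin r'$. By the mirror image of the argument in Step~3, for small $\sigma$ the set $R_i^\sigma(x)$ contains an action at most $b_i$ for all $x\in B(c,r'/2)$. Since $b_i<a_i$, there is limit multiplicity at $c$.
\end{proof}

\subsection{Low rank gives uniqueness under all noise, apart from ties}
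\label{sec:lowrank}

Let $n=2$ and $y\in\calC$. We attach a function $P:A\to\R$ to two classes of games.

\emph{Class I: both players have rank-one interaction.} In the notation of \eqref{eq:interaction}, $G_{ik}(y,\mu)$ has the sign of $\int g_i\,d\mu-\kappa_{ik}$, where
\[
\kappa_{ik}=\min_{b\ge k}\ \max_{b'<k}\ \frac{v_i(b')-v_i(b)}{f_i(b)-f_i(b')} .
\]
With the positive weights $\alpha_k=g_2(k)-g_2(k-1)$ and $\omega_l=g_1(l)-g_1(l-1)$, set
\[
P(a)=g_1(a_2)g_2(a_1)-\sum_{k=1}^{a_1}\alpha_k\kappa_{1k}-\sum_{l=1}^{a_2}\omega_l\kappa_{2l}.
\]
Since $g_1$ and $g_2$ are increasing,
\begin{equation}
\label{eq:Psuper}
P(a)+P(b)\le P(a\wedge b)+P(a\vee b).
\end{equation}

\emph{Class II: player $1$ has rank-one payoffs, and $y_2$ has any rank.} Define $\hat y_1=y_1$ and
\[
\hat y_2(a_1,a_2)=y_2(0,a_2)+\frac{a_1}{K_1}\bigl[y_2(K_1,a_2)-y_2(0,a_2)\bigr].
\]
Then $\hat y$ is a supermodular game of Class~I with $g_2(a_1)=a_1/K_1$ and $\kappa_{1k}=0$. Let $P$ be the function attached to $\hat y$.

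\begin{theorem}[Low-rank selection]
\label{thm:lowrank}
Let $y\in\calS$ be in Class~I or Class~II, and suppose the associated $P$ has a unique maximizer $a^*$. Then $a^*$ is the limit solution at $y$ for every prior and every admissible noise.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:contagion}, it suffices to show that every scalar noise $\xi$ selects $a^*$ in $y$.

\medskip\noindent\textbf{Step 1: In Class I, a selected profile maximizes $P$.}
Let $\xi$ select $b$, with strict ascending front $t$, and put $q_{kl}=\Pr(\xi_1-\xi_2\le t_{1k}-t_{2l})$. At $t_{1k}$, player $1$ assigns probability $q_{kl}$ to her opponent playing at least $l$. At $t_{2l}$, player $2$ assigns probability $1-q_{kl}$ to his opponent playing at least $k$. Let $a\le b$. Bounding by one the probabilities of the steps up to $a$, strictness gives
\begin{align*}
g_1(a_2)+\sum_{a_2<l\le b_2}\omega_lq_{kl}&>\kappa_{1k}&&(a_1<k\le b_1),\\
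g_2(a_1)+\sum_{a_1<k\le b_1}\alpha_k(1-q_{kl})&>\kappa_{2l}&&(a_2<l\le b_2).
\end{align*}
Multiply by $\alpha_k$ and $\omega_l$ respectively, and add. The $q_{kl}$ cancel, and the left sides sum to $g_1(b_2)g_2(b_1)-g_1(a_2)g_2(a_1)$. Hence $P(a)\le P(b)$.

For $a\ge b$, use the descending front and discard the steps above $a$. The same two displays hold with $a$ and $b$ exchanged and the inequalities reversed, so again $P(a)\le P(b)$. By \eqref{eq:Psuper}, this extends to every $a$.

\medskip\noindent\textbf{Step 2: In Class I, $\xi$ selects $a^*$.}
The games $y+\theta e$ are in Class~I, and $P$ varies continuously with $\theta$. So $a^*$ is the unique maximizer for small $|\theta|$. By Lemma~\ref{lem:generic}(b) and Step~1, $\xi$ selects $a^*$ at some negative and some positive $\theta$. Lemma~\ref{lem:generic}(a) gives the selection at $\theta=0$. These two steps do not use $\|y\|=1$.

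\medskip\noindent\textbf{Step 3: Class II.}
By Step~2, $\xi$ selects $a^*$ in $\hat y$. As $P$ is affine in $a_1$, we have $a_1^*\in\{0,K_1\}$. Suppose $a_1^*=K_1$. In the ascending front, lower all thresholds of player $1$ to $t_{11}$. Her conditions still hold because all the $\kappa_{1k}$ are equal. Those of player $2$ still hold because she now plays weakly higher actions. If $a_1^*=0$, raise instead all her thresholds in the descending front to $t_{1K_1}$.

In either case player $1$ now uses only $0$ and $K_1$ in both fronts. Against these actions $y_2=\hat y_2$, so both fronts are strict for $y$.
\end{proof}

\begin{remark}[Ties are exceptional]
In Class~I, consider the games $y+\theta e$. In Class~II, add $\theta$ to $g_1$ and $\theta a_2$ to $y_2$. In both families $P(b)-P(a)$ is strictly increasing in $\theta$ whenever $b\ge a$ and $b\ne a$. By \eqref{eq:Psuper}, every maximizer at a higher $\theta$ is then at least every maximizer at a lower one. Ties thus occur for finitely many $\theta$.

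If both players have rank-one payoffs and $g_1,g_2$ never vanish, then $P=g_1g_2$, and a tie requires $P(0,0)=P(K_1,K_2)$. Outside this case, Theorem~\ref{thm:lowrank} gives a local version of Conjecture~5.13 of \citet{golden2026} for any number of markets, provided signals are normalized and the median noise is admissible. It gives uniqueness on some neighborhood of $y$, whereas the conjecture is worded for every neighborhood.
\end{remark}

\subsection{Tightness: multiplicity without cycles}

Noise-dependent games are known \citep{frankel2003,basteck2013}. The next example finds them among cycle-free games arbitrarily close to rank one.

\begin{example}
\label{ex:multiplicity}
Let $A_1=A_2=\{0,1,2\}$ and $0<\delta\le1/25$. Define
\begin{align*}
y_1(a)&=a_1\bigl(a_2-\tfrac32\bigr)+4\delta\,\one\{a_1=1\},\\
y_2(a)&=a_2\bigl(a_1-\tfrac12\bigr)+\delta\,\one\{a_2=1\}\bigl(4-4\delta+\one\{a_1=1\}\bigr).
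\end{align*}
All adjacent cross differences are at least $1-\delta$, so the game is supermodular. Both marginal payoffs of player $1$ have the sign of $a_2-\frac32$, and both of player $2$ have the sign of $a_1-\frac12$. On an open neighborhood $O\subseteq\calS$ of $y/\|y\|$, payoffs are therefore strictly monotone in own action. These games are quasi-concave, and by Theorem~\ref{thm:cycles} they have no BRC.

For $\tau\in\{-1,1\}$, put
\[
q_0=\tfrac34-\tau\delta,\qquad q_\pm=\tfrac34\pm4\delta+\tau\delta(1+\delta).
\]
Then $0<q_-<q_0<q_+<1$. Let $\xi_2$ be uniform on $[-\frac14,\frac14]$. Let $\xi_1$ be a mixture of translates of this law with centers $-\frac32,-\frac12,\frac12,\frac32$ and weights $q_-,\ q_0-q_-,\ q_+-q_0,\ 1-q_+$. The distribution function of $\xi_1-\xi_2$ takes the values $q_-,q_0,q_+$ at $-1,0,1$.

Take the thresholds $t_{ik}=k$. The expected marginal payoff of step $k$ at threshold $t_{ik}$ is as follows:
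\begin{align*}
(i,k)=(1,1):&\quad q_0+q_--\tfrac32+4\delta=\tau\delta^2,\\
(1,2):&\quad q_++q_0-\tfrac32-4\delta=\tau\delta^2,\\
(2,1):&\quad \tfrac32-q_0-q_++\delta(4-4\delta+q_+-q_0)=\tau\delta^2(1+\delta),\\
(2,2):&\quad \tfrac32-q_--q_0-\delta(4-4\delta+q_0-q_-)=\tau\delta^2(1+\delta).
\end{align*}
Each expected marginal payoff is nondecreasing in the player's position $u$. For $\tau=1$, the array is therefore a strict ascending front to $(2,2)$. For $\tau=-1$, it is a strict descending front to $(0,0)$. In each case the other required front has no finite threshold. So the two noises select different profiles, and Theorem~\ref{thm:allnoise} yields limit multiplicity at a point of $O$.
\end{example}

As $\delta\to0$ the example converges to a rank-one game with $P(0,0)=P(2,2)$. No neighborhood of that game has limit uniqueness for all noise, and the restriction on the noise in Theorem~\ref{thm:main} cannot simply be dropped. Player $1$ has rank-one interaction here, so that property for one player alone does not prevent noise dependence. The noise we construct is asymmetric and depends on the neighborhood, so it does not contradict Golden's statements.

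%----------------------------------------------------------------------
\section{Discussion}
\label{sec:discussion}
%----------------------------------------------------------------------

\subsection{Summary}

In two-player supermodular games, a single rank-one player rules out cycles and, apart from ties, makes the limit solution independent of the noise. Limit uniqueness itself needs no rank condition when the noise is elliptical. In the model studied here, absence of cycles is not necessary for limit uniqueness under elliptical noise, and it is not sufficient under general noise.

\subsection{Open questions}

First, Theorem~\ref{thm:allnoise} quantifies over all noise distributions. For a fixed non-elliptical noise, we do not characterize what happens at games where its projections disagree. This includes median noise with a fixed number of markets, so Golden's conjecture remains open in its full wording.

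Second, we do not know whether limit multiplicity can occur in supermodular games when the noise has independent, identically distributed entries.

Third, our fronts rely on linearly ordered actions. Extending Theorem~\ref{thm:main} to finite lattices would cover players who choose several complementary activities.

\end{document}
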